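# DEPTH COLLAPSE FOR GROUP TRACKING IN DAMPED ANALYTIC ROTATION STATE-SPACE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One CARACAL head tracks $A_5$ at every length with damped $\mathrm{SO}(3)$ rotations: its state decays to zero, but its direction retains the answer. Without damping, additional layers are known to reach further groups, including $S_5$. We prove that they reach none when the decay factors stay in a compact subset of $(0,1)$ and the network's maps are real-analytic near the closure of their reachable arguments. Such a stack, with $H$ heads in total, can track a finite group at every length exactly when that group is a quotient of a finite subgroup of $\mathrm{SO}(3)^H$. One layer attains this bound. The lower bound permits exact arithmetic, additive writes, short convolutions, and arbitrarily small margins. It excludes $S_5$ at every depth and width, and it excludes $S_3$ for planar rotations. Two constructions show that analyticity and the lower bound on decay factors are both needed. One uses the branch cut in CARACAL's exact integrator, and the other uses unnormalized quaternions. Each tracks every finite group whose nonabelian composition factors are all $A_5$, and the second needs only logarithmic precision.

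## 1 INTRODUCTION

Rotations let state-space models (SSMs) compose noncommuting updates while retaining parallel training. CARACAL multiplies each state by an input-dependent rotation and a decay factor $\alpha\in(e^{-1/2},1)$. Its expressivity theorem shows that one head tracks any finite subgroup of $\mathrm{SO}(3)$ despite this positive damping (Anonymous, 2026, Theorem 4). The scores shrink as $(3/4)^t$, but their order is preserved.

The usual route to larger groups is depth. One layer tracks a quotient, and its state selects the rotations of the next. Two undamped layers track $S_3$ with planar rotations (Shakerinava et al., 2026) and $S_5$ with spatial rotations (Jia, 2026). Damping breaks these constructions because the selecting signal vanishes. This does not establish a lower bound, since the $A_5$ head also works through a vanishing signal. Deeper layers can multiply such signals, accumulate them, and cancel their leading terms. This leaves a question:

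*Can a deep stack of damped rotations track a group that a single layer cannot?*

For analytic stacks, it cannot. Our contributions are:

- **An exact classification at every depth.** Under the analyticity and damping conditions of Section 3, a stack can track precisely the finite groups that its heads can track in one layer (Theorem 2). We assume no margin and no precision limit.
- **Explicit obstructions.** Under the same conditions, spatial rotations fail on $S_5$ and planar rotations fail on every nonabelian group. A four-state automaton defeats orthogonal heads of every dimension (Corollary 4).
- **Two ways to restore depth.** In exact arithmetic, CARACAL's wrapped first-order hold extracts the sign of an arbitrarily small signal (Theorem 5). Unnormalized quaternions, whose decay factors approach zero, let such a signal select a rotation at logarithmic precision (Theorem 6). Both constructions track $S_5$.

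## 2 RELATED WORK

**Depth hierarchies.** At finite precision, $L$ complex diagonal layers track exactly the solvable groups of derived length at most $L$ (Shakerinava et al., 2026). Rochau (2026) characterizes continuous stacks with arbitrary block sizes through subgroup chains. That theorem requires a uniform positive margin, under which uniformly decaying components contribute nothing. CARACAL's $A_5$ construction therefore lies outside its scope. Approximating stable recurrences by finite windows (Miller & Hardt, 2019) likewise discards the signals we must analyze.

**Tracking without a margin.** The closest result is due to Jia (2026). For one contracting layer without writes and with an o-minimal readout, Jia proves the finite-subgroup criterion and excludes $S_5$ by a group law that we reuse. Jia also shows that contraction collapses the coupling in a write-free two-layer cascade, and repairs it by exact normalization. We prove the one-layer criterion for all depths, with writes and convolutions, where rotations may depend on the entire history. Jia's readouts need not be analytic, so our theorem does not subsume that one-layer result.

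**Methods.** Our orbit expansions are a form of Poincaré–Dulac coordinates and use the familiar spectrum of an analytic composition operator (Ruelle, 1976). Studying matrix products along periodic orbits follows Livšic (1972). The additional step is a bound on cancellation that is uniform over all periodic inputs. Our constructions implement the classical coset decomposition (Krasner & Kaloujnine, 1951), as do the cascades above.

## 3 BACKGROUND

**Rotation stacks.** A stack has $H$ heads, numbered in layer order. Head $i$ has a closed group $K_i\le\mathrm O(d_i)$ and a state $x_{i,t}\in\mathbb R^{d_i\times n_i}$ with a fixed initial value. It computes

$$x_{i,t}=\alpha_{i,t}R_{i,t}x_{i,t-1}+v_{i,t},\qquad R_{i,t}\in K_i. \tag{1}$$

For a fixed window $W$, the *controls* $\alpha_{i,t},R_{i,t},v_{i,t}$ are functions of the tokens and the lower layers' states at times $t-W,\ldots,t$. Tokens come from a finite alphabet $\Sigma$, and incomplete windows have fixed padding.

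The readout computes finitely many real *features* of the tokens and all states in the window. The output is any fixed function of their signs in $\{-,0,+\}$. This includes an argmax of scores with fixed tie-breaking. It also includes a final ReLU classifier, which has finitely many activation patterns.

**Analyticity and damping.** Fix a token window and consider the state arguments that a control or feature receives over all input words. The stack is *analytic* if every such function is real-analytic on a neighborhood of the closure of these arguments. It is *damped* if $0<\alpha<1$ on that closure.

A CARACAL head has $K_i=\mathrm{SO}(3)$, with its state triples as columns. Convolutions, sigmoid and SiLU gates, RMSNorm with positive $\epsilon$, and the integration coefficients are analytic. The exceptions are the normalization floors and the angle wrap at odd multiples of $\pi$. An additive CARACAL stack is therefore damped and analytic whenever the arguments above its first layer stay a positive distance from these switching points. With unwrapped angles and denominators $\sqrt{\|\cdot\|^2+\epsilon}$, this holds for all parameters. For planar rotations as in Mamba-3 (Lahoti et al., 2026), we count each rotating plane as a head with $K_i=\mathrm{SO}(2)$.

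**State tracking.** We consider finite automata with all states reachable. A stack *emulates* an automaton if it outputs the correct state after every nonempty word. Its parameters are fixed, and arithmetic is exact unless stated otherwise. It *tracks* a finite group $G$ if it outputs $g_t\cdots g_1$ on input $g_1,\ldots,g_t\in G$. An *idle word* is a nonempty word that fixes every automaton state.

We use three standard results.

**Proposition 1.**

*(i) The common zeros of any family of holomorphic functions on an open subset of $\mathbb C^N$ form an analytic set (Chirka, 1989, §5). Every closed real-analytic subset of a real-analytic manifold is the image of a real-analytic manifold under a proper analytic map (Bierstone & Milman, 1988, Theorem 0.1).*

*(ii) A finite sum $\tau(s)=\sum c_\phi e^{i\phi s}$ with real frequencies $|\phi|\le\sigma$ satisfies $\sup_{\mathbb R}|\tau'|\le\sigma\sup_{\mathbb R}|\tau|$ (Bernstein's inequality; Boas, 1954, Chapter 11).*

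*(iii) Every compact Lie group has a finite subgroup that meets all of its connected components (Lee, 1968).*

## 4 DEPTH COLLAPSE

We classify the trackable groups (Section 4.1), give the underlying constraint on automata (Section 4.2), and apply both to examples (Section 4.3). Write $K=K_1\times\cdots\times K_H$, viewed as block-diagonal matrices with the operator norm.

### 4.1 GROUP TRACKING

**Theorem 2.** *Fix $K_1,\ldots,K_H$ and a finite group $G$. The following are equivalent.*

*(i) Some damped analytic stack with these head groups tracks $G$, with any arrangement into layers, any widths $n_i$, and any window.*

*(ii) $G$ is a quotient of a finite subgroup of $K$.*

*(iii) One layer with these head groups, $\alpha=3/4$, no writes, and linear features tracks $G$.*

Within this class, parallel copies of CARACAL's construction are optimal in both depth and total head count.

### 4.2 A CONSTRAINT ON AUTOMATA

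For a map $\varrho:\Sigma\to K$, put $\varrho(a_1\cdots a_n)=\varrho(a_n)\cdots\varrho(a_1)$.

**Theorem 3.** *Suppose a damped analytic stack emulates an automaton that has an idle word. There exist $\varrho:\Sigma\to K$ and $\delta>0$ such that no word $u$ with $\|\varrho(u)-I\|<\delta$ cyclically permutes two or more automaton states.*

Repeating a word drives the stack to a fixed point. Near that point, each feature expands in products of Jacobian eigenvalues, whose phases come from the accumulated rotations. Small rotations can make a feature alternate rapidly only through products of high degree. We bound the degree that matters independently of the word. Sufficiently small rotations then force two consecutive repetitions to give the same output.

The accumulated rotations still depend on history. Long runs of the idle word remove that dependence in the limit and define $\varrho$. Appendices A.1–A.5 give the proof.

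### 4.3 EXPLICIT OBSTRUCTIONS

*Gated parity* has states $(s,c)\in\{0,1\}^2$ and four tokens. The tokens `on` and `off` set $s$ to one and zero, `flip` replaces $c$ by $c\oplus s$, and `idle` does nothing.

**Corollary 4.** *At any depth and width, a damped analytic stack*

*(i) cannot track $S_5$ with $\mathrm{SO}(3)$ heads;*

*(ii) cannot track any nonabelian group with $\mathrm{SO}(2)$ heads;*

*(iii) cannot emulate gated parity, whatever its head groups.*

Each half of gated parity is easy. The sign of $x_t=x_{t-1}/4+v_t$, with $v_t\in\{-1,0,1\}$, retains the latest nonzero write. A damped half-turn tracks parity. The obstruction arises when the first computation must control the second.

## 5 RESTORING DEPTH

Let $G=G_0\triangleright G_1\triangleright\cdots\triangleright G_n=1$ be a subnormal series whose factors are nontrivial and embed in $\mathrm{SO}(3)$. Every nontrivial finite group whose nonabelian composition factors are all $A_5$ has such a series. For $S_5$, we can take $n=2$. Appendix A.6 proves both results below.

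### 5.1 THE BRANCH CUT OF EXACT INTEGRATION

CARACAL wraps its angle into $[-\pi,\pi]$ before integrating the input. The rotation is continuous across this cut, but the write can jump (Anonymous, 2026, Appendix C.1). This jump suffices to escape Theorem 2.

**Theorem 5.** *In exact arithmetic, a stack of $2n-1$ layers of $\mathrm{SO}(3)$ heads with $\alpha=3/4$ tracks $G$. Its controls and features are analytic in the sense of Section 3, except for writes given by CARACAL's first-order hold at a wrapped angle.*

We perturb a half-turn by the decaying signal and read its sign from the write. The construction uses the general maps between layers that Theorem 2 permits. It depends on exact arithmetic, because rounding eventually erases the perturbation.

### 5.2 UNNORMALIZED QUATERNIONS

For any quaternion $q$, let $M(q)$ be the matrix of $v\mapsto qv\bar q$ on pure quaternions. It is quadratic in $q$. For $q\ne0$, it equals $|q|^2$ times a rotation that depends only on the direction of $q$.

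**Theorem 6.** *A write-free stack of $n$ single-head layers tracks $G$ with transitions $M(q)$, where $q$ is a token-dependent polynomial in the lower states. Every step has $0<\alpha\le1/4$. Under relative rounding, $n\log_2(T+1)+O(1)$ mantissa bits and as many exponent bits suffice through length $T$.*

This stack is analytic, but its upper decay factors vanish on the closure of the reachable states. A vanishing signal can therefore select a large rotation. Each transition remains a positive scalar times a rotation, so CARACAL's reduction to scalar state-space duality still applies.

## 6 DISCUSSION AND CONCLUSION

Positive damping is compatible with group tracking in one layer. In an analytic stack with decay factors bounded away from zero, it also prevents further layers from adding groups. Theorems 5 and 6 show that both qualifications matter.

Our lower bound concerns correctness at all lengths and does not bound the first failing length. It does not cover CARACAL-Δ, whose transitions are not scaled orthogonal. It also leaves open continuous stacks whose reachable arguments approach a kink between layers, such as that of a ReLU.

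## A PROOFS AND DERIVATIONS

In Appendices A.1–A.4, fix a damped analytic stack that emulates an automaton with idle word $e$. Write $x\in\mathbb R^N$ for the joint state of all heads.

### A.1 Removing the window

The reachable states are bounded, by induction over layers. Indeed, once the lower states are bounded, each control is continuous on a compact set containing its arguments. The writes are then bounded, and the decay factors lie in a compact subset of $(0,1)$.

Equation (1) can be solved backward:

$$x_{i,t-1}=(\alpha_{i,t}R_{i,t})^{-1}(x_{i,t}-v_{i,t}).$$

Fix a lag $s$. Given a sufficiently long fixed window of tokens, the first $\ell$ layers at time $t-s$ are analytic functions of those layers at time $t$. This follows by induction on $\ell$: the controls in the $s$ backward steps involve only lower layers at bounded lags. Each composition is analytic near the closure of its arguments, because continuous maps send that closure into the closure of the next function's arguments.

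Consequently, for some $W'$, the features and the next state are analytic functions of $x_t$, once we fix the last $W'$ tokens and the next token.

Call the words $e$ and $\hat a=ae^{W'}$, for $a\in\Sigma$, *blocks*. Let $X^0$ contain the states reached by $e^{W'}$ followed by any sequence of blocks, and let $X$ be its compact closure. All these words have the same last $W'$ tokens. Each block $b$ therefore acts by a map $\Phi_b$ that is analytic near $X$, preserves $X^0$ and $X$, and has the triangular form

$$\Phi_b(x)_i=\alpha_{b,i}(x_{<i})R_{b,i}(x_{<i})x_i+v_{b,i}(x_{<i}). \tag{2}$$

On $X$, we have $R_{b,i}\in K_i$ and $0<a_-\le\alpha_{b,i}\le a_+<1$.

The features $f_1,\ldots,f_m$ are analytic near $X$. Their signs assign to each point of $X^0$ its automaton state, which we call its *label*. Every label occurs, because $\hat a$ acts on the automaton as $a$ does.

### A.2 Contraction and holonomy

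For a sequence $u$ of $|u|$ blocks, let $\Phi_u$ be the composite map. For $x\in X$, let $R_u(x)\in K$ be the ordered product of the rotations applied along $u$ from $x$.

**Lemma 7.** *There are a norm, constants $\beta\in(0,1)$ and $C$, and a bounded complex neighborhood $U$ of $X$ with the following properties. The block maps and features extend to bounded holomorphic maps on $U$, and $\Phi_b(U)\subset U$. For all $u$, all $x,x'\in X$, and all $z\in U$,*

$$\begin{aligned}
\|\Phi_ux-\Phi_ux'\|&\le\beta^{|u|}\|x-x'\|,\\
\|\Phi_uz-\Phi_ux\|&\le C\beta^{|u|},\\
\|R_u(x)-R_u(x')\|&\le C\|x-x'\|.
\end{aligned}\tag{3}$$

*Proof.* A function analytic near a compact set is Lipschitz on it. Thus Eq. (2) gives a constant $L$ such that, on $X$,

$$\|\Phi_b(x)_i-\Phi_b(x')_i\|_F\le a_+\|x_i-x_i'\|_F+L\sum_{j<i}\|x_j-x_j'\|_F.$$

After increasing $L$, the Jacobian at each point of $X$ satisfies the same bound on complex vectors. Use the norm $\|x\|=\sum_i\epsilon^i\|x_i\|_F$, choosing $\epsilon$ and $\beta$ with $a_++L\epsilon/(1-\epsilon)<\beta<1$. This proves the first inequality.

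Let $U$ be the union of complex balls of a common radius centered on $X$. Take the radius small enough that the maps extend boundedly and $\|D\Phi_b\|\le\beta$ on $U$. If $z$ lies in the ball about $x'$, integration along the segment gives $\|\Phi_bz-\Phi_bx'\|\le\beta\|z-x'\|$. Hence $U$ is invariant. Iterating and applying the first inequality gives the second.

For the third, telescope the two products of orthogonal matrices. Their factors at step $s$ differ by $O(\beta^s\|x-x'\|)$, and these bounds are summable. □

Each nonempty $u$ has a unique fixed point $p_u\in X$, which attracts all of $U$. Define its *holonomy* by $\operatorname{hol}(u)=R_u(p_u)$.

By Eq. (2), $D\Phi_u(p_u)$ is block triangular. Its $i$th diagonal block is left multiplication by $\operatorname{hol}(u)_i$, scaled by a product of decay factors. If $\|\operatorname{hol}(u)-I\|<\delta$, each eigenvalue $\lambda$ therefore satisfies

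$$a_-^{|u|}\le|\lambda|\le a_+^{|u|},\qquad|\arg\lambda|\le2\delta. \tag{4}$$

### A.3 Cancellation and orbit expansions

Write $\operatorname{ord}_p h$ for the least degree of a nonzero Taylor term of $h$ at $p$, or $\infty$ if there is none. Call a holomorphic function *real* if it is real at real points.

**Lemma 8.** *Let $f$ be holomorphic on $U$ and nowhere zero on $Y\subset X$. There is an integer $\kappa\ge0$ such that $\operatorname{ord}_p(f-F)\le\kappa$ for every $p\in\overline Y$ and every holomorphic $F$ on $U$ that vanishes on $Y$.*

*Proof.* Let $Z\supset Y$ consist of the real common zeros of all such $F$. By Proposition 1(i), there is a proper analytic map $\varpi:\mathcal M\to U\cap\mathbb R^N$ with image $Z$. Let $\mathcal M_1$ be the union of the components of $\mathcal M$ on which $f\circ\varpi$ is not identically zero. This set is closed, and the order of $f\circ\varpi$ on it is finite and upper semicontinuous. The order thus has a bound $\kappa$ on the compact set $\mathcal M_1\cap\varpi^{-1}(X)$.

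Given $p\in\overline Y$, lift a sequence in $Y$ converging to $p$. The lifts lie in this compact set, so they accumulate at some $\xi\in\mathcal M_1$ with $\varpi(\xi)=p$. Composition cannot lower the order, and $F\circ\varpi=0$. Hence

$$\operatorname{ord}_p(f-F)\le\operatorname{ord}_\xi\big((f-F)\circ\varpi\big)=\operatorname{ord}_\xi(f\circ\varpi)\le\kappa.\qquad\square$$

Now fix a nonempty $u$, and write $\Phi=\Phi_u$ and $p=p_u$. Let $\lambda_1,\ldots,\lambda_N$ be the eigenvalues of $A=D\Phi(p)$, with least modulus $\mu\in(0,1)$. For a multi-index $k$, put $\lambda^k=\prod_i\lambda_i^{k_i}$ and $|k|=\sum_i k_i$.

**Lemma 9.** *Let $r\in(0,1)$ differ from every $|\lambda^k|$. For each bounded real holomorphic $f$ on $U$, there is a real holomorphic $F$ on $U$ such that:*

*(i) $\sup_U|(f-F)\circ\Phi^j|=O(r^j)$.*

*(ii) For each $z\in U$, there are polynomials $P_\nu$ with $F(\Phi^jz)=\sum_\nu P_\nu(j)\nu^j$ for all $j\ge0$. The sum runs over the finitely many values $\nu=\lambda^k$ with $|\nu|>r$.*

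*(iii) If $r<\mu^\kappa$, then $\operatorname{ord}_p(f-F)>\kappa$.*

*Proof.* Translate $p$ to zero, and choose $D$ with $\beta^{D+1}<r$. Let $\mathbf m(z)$ list the monomials of degree at most $D$. Taylor expansion and boundedness give a real matrix $B$ and a real row vector $\mathbf c$ such that, throughout $U$,

$$\mathbf m(\Phi z)=B\mathbf m(z)+E(z),\qquad f(z)=\mathbf c\,\mathbf m(z)+O(\|z\|^{D+1}),$$

where $E(z)=O(\|z\|^{D+1})$. Since $\Phi(0)=0$, the matrix $B$ is block triangular by degree. Its eigenvalues are the $\lambda^k$ with $|k|\le D$.

Let $\Pi$ be the real spectral projection of $B$ onto eigenvalues of modulus greater than $r$. For $s\ge0$,

$$\|B^{-s}\Pi\|=O(r^{-s}),\qquad\|B^s(I-\Pi)\|=O(r^s).$$

Set $E_s=E(\Phi^sz)$. By Eq. (3), $E_s=O(\beta^{(D+1)s})$ uniformly on $U$. The series

$$\psi(z)=\Pi\mathbf m(z)+\sum_{s\ge0}B^{-1-s}\Pi E_s$$

therefore converges uniformly to a real holomorphic map. Shifting the index gives $\psi\circ\Phi=B\psi$. Unrolling the recurrence for $\mathbf m$ gives

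$$\begin{aligned}
\mathbf m(\Phi^jz)-B^j\psi(z)={}&B^j(I-\Pi)\mathbf m(z)+\sum_{s<j}B^{j-1-s}(I-\Pi)E_s\\
&-\sum_{s\ge j}B^{j-1-s}\Pi E_s.
\end{aligned}$$

Each summand is $O\big(r^j(\beta^{D+1}/r)^s\big)$, so the right side is $O(r^j)$. Taking $F=\mathbf c\,\psi$ proves (i). The Jordan form of $B$ on the range of $\Pi$ gives (ii).

For (iii), suppose $f-F$ has lowest nonzero homogeneous Taylor term $h$, of degree $d$. The degree-$d$ term of $(f-F)\circ\Phi^j$ is $h\circ A^j$. By (i) and Cauchy's estimate on a fixed ball, its norm is $O(r^j)$. All eigenvalues of composition with $A$ on degree-$d$ forms have modulus at least $\mu^d$. Hence $\mu^d\le r<\mu^\kappa$, which gives $d>\kappa$. □

### A.4 Small holonomy prevents cycles

**Lemma 10.** *Let $S$ be a nonempty set of feature indices, and suppose each $f_i$, $i\in S$, is nowhere zero on $Y\subset X$. There is $\delta>0$ with the following property. If $p_u\in\overline Y$ and $\|\operatorname{hol}(u)-I\|<\delta$, then some $y\in Y$ satisfies, for infinitely many $j$,*

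$$f_i(\Phi_u^jy)\,f_i(\Phi_u^{j+1}y)>0\qquad\text{for all }i\in S.$$

*Proof.* Apply Lemma 8 to $f=\prod_{i\in S}f_i$ to obtain $\kappa$. Set

$$D_0=(\kappa+1)\frac{\log a_-}{\log a_+},\qquad\delta=\frac1{4|S|D_0}.$$

Neither constant depends on $u$. Given $u$ as in the statement, choose $r\in(\mu^{\kappa+1},\mu^\kappa)$ different from every $|\lambda^k|$.

Lemma 9 gives $F$ with $\operatorname{ord}_p(f-F)>\kappa$. By Lemma 8, $F(y)\ne0$ for some $y\in Y$. A nonzero sequence of the form in Lemma 9(ii) is not $O(r^j)$, since its generating function has a pole of modulus less than $1/r$. Thus $f(\Phi^jy)$ is not $O(r^j)$. All factors are bounded, so none of the sequences $f_i(\Phi^jy)$, $i\in S$, is $O(r^j)$ either.

Apply Lemma 9 to each $f_i$. Its expansion at $y$ is nonzero. Keeping the largest modulus, and then the largest polynomial degree, gives

$$f_i(\Phi^jy)=j^{\ell_i}r_i^j\big(\tau_i(j)+o(1)\big),\qquad r_i>r. \tag{5}$$

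Here $\tau_i$ is a nonzero trigonometric sum whose frequencies are arguments of products $\lambda^k$ with $|\lambda^k|>r$. For these products, Eq. (4) gives

$$a_+^{|u||k|}\ge|\lambda^k|>\mu^{\kappa+1}\ge a_-^{|u|(\kappa+1)}.$$

The word length cancels, leaving $|k|<D_0$. Every frequency therefore has magnitude at most $2\delta D_0=1/(2|S|)$. The expansions are real, so their nonreal terms occur in conjugate pairs and each $\tau_i$ is real on $\mathbb R$.

The product $\tau=\prod_{i\in S}\tau_i$ is nonzero and has frequencies in $[-1/2,1/2]$. Choose $s_0$ with $|\tau(s_0)|>\frac12\sup|\tau|$. By Proposition 1(ii), $\tau$ has no zero in $[s_0-1,s_0+1]$. This interval contains consecutive integers $j_0,j_0+1$, and each $\tau_i$ has the same nonzero sign at both.

By simultaneous Dirichlet approximation, there are integers $n\to\infty$ along which $e^{i\phi n}\to1$ for every frequency $\phi$ of every $\tau_i$. Taking $j=j_0+n$ in Eq. (5) proves the claim. □

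**Lemma 11.** *There is $\delta>0$ such that no nonempty block sequence $u$ with $\|\operatorname{hol}(u)-I\|<\delta$ cyclically permutes two or more labels.*

*Proof.* For a set $J$ of labels and $S\subset\{1,\ldots,m\}$, define

$$Y_{J,S}=\{x\in X^0:\ x\text{ has a label in }J,\ \text{and }f_i(x)\ne0\iff i\in S\}.$$

Choose $\delta$ to satisfy Lemma 10 for the finitely many pairs with $S\ne\varnothing$.

Suppose $u$ satisfies the holonomy bound and permutes $J$ cyclically, with $|J|\ge2$. Any orbit starting in $X^0$ with a label in $J$ keeps its labels in $J$ and converges to $p_u$. Hence $p_u\in\overline{Y_{J,S}}$ for some $S$. Choose such an $S$ maximal under inclusion. Take $y\in Y_{J,S}$ from Lemma 10, or arbitrarily if $S$ is empty, and put $y_j=\Phi_u^jy$.

For infinitely many $j$, the points $y_j$ and $y_{j+1}$ have the same nonzero signs on $S$. For large $j$, each lies in a set $Y_{J,S'}$ whose closure contains $p_u$, because the other sets stay a positive distance from $p_u$. Then $S'\supset S$, and maximality gives $S'=S$. All remaining features vanish at both points. Their complete sign vectors, and hence their labels, agree. This is impossible because $u$ moves every label in $J$. □

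### A.5 The classification

*Proof of Theorem 3.* For $a\in\Sigma$, define $\varrho_k(a)=R_{\hat ae^k}(p_e)$. By compactness, $\varrho_k$ converges along a subsequence to a map $\varrho:\Sigma\to K$. Take $\delta$ from Lemma 11.

For a nonempty token word $u=a_1\cdots a_n$, put $u_k=\hat a_1e^k\cdots\hat a_ne^k$. Along the periodic orbit of $u_k$, each segment $\hat a_ie^k$ starts in $\Phi_e^k(X)$, within $O(\beta^k)$ of $p_e$. The last inequality in Eq. (3) and telescoping give

$$\|\operatorname{hol}(u_k)-\varrho_k(u)\|=O(n\beta^k).$$

If $\|\varrho(u)-I\|<\delta$, Lemma 11 therefore applies to $u_k$ for some $k$. The words $u_k$ and $u$ act identically on the automaton. □

*Proof of Theorem 2.* Assume (i). The identity token is idle, so Theorem 3 supplies $\varrho$ and $\delta$. Let $\Lambda\subset K\times G$ be the closure of the pairs $(\varrho(u),g(u))$, where $g(u)$ is the product of $u$. As a closed subsemigroup of a compact Lie group, $\Lambda$ is a compact Lie group.

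If $(I,g)\in\Lambda$, some word with product $g$ has $\|\varrho(u)-I\|<\delta$. Left multiplication by $g$ then has no nontrivial cycle, so $g=1$. Thus $\Lambda$ projects injectively to $K$. Its projection onto $G$ is surjective and constant on components. The finite subgroup from Proposition 1(iii) therefore embeds in $K$ and surjects onto $G$, proving (ii).

Assume (ii), with $\Gamma\le K$ finite and $\varphi:\Gamma\to G$ surjective. Initialize each head at the identity matrix, and let each token apply a fixed lift in $\Gamma$. The joint state is $x_t=(3/4)^tQ_t$, where $\varphi(Q_t)=g_t\cdots g_1$. All elements of $\Gamma$ have equal Frobenius norm, so $Q_t$ uniquely maximizes $\langle Q,x_t\rangle$ over $Q\in\Gamma$. The signs of the features $\langle Q-Q',x_t\rangle$ determine it. This proves (iii). The constructed layer is damped and analytic, as is every layer in (iii), so (iii) implies (i). □

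*Proof of Corollary 4.* For (i), we use the law $[x^{30},y^{30}]=1$ observed by Jia (2026). The finite subgroups of $\mathrm{SO}(3)$ are cyclic, dihedral, $A_4$, $S_4$, or $A_5$. In each, the thirtieth powers lie in an abelian subgroup. The law passes to products, subgroups, and quotients. It fails in $S_5$, since $(1234)^{30}=(13)(24)$ and $(1235)^{30}=(13)(25)$ do not commute.

Part (ii) follows because $\mathrm{SO}(2)^H$ is abelian.

For (iii), take $\varrho$ from Theorem 3. By compactness, some $n\ge1$ makes the $n$th powers of $\varrho(\mathtt{on})$, $\varrho(\mathtt{off})$, and $\varrho(\mathtt{flip})$ simultaneously as close to $I$ as desired. Then

$$u=\mathtt{on}^n\,\mathtt{flip}\;\mathtt{off}^n\,\mathtt{flip}^{n-1}$$

satisfies $\|\varrho(u)-I\|<\delta$. Yet $u$ exchanges $(0,0)$ and $(0,1)$. □

### A.6 Constructions

**Coset decomposition.** Let $\sigma_\ell:G_{\ell-1}\to\mathrm{SO}(3)$ be a homomorphism with kernel $G_\ell$ and image $\Gamma_\ell$. Write $P_t=g_t\cdots g_1$. For a given $\ell$, fix representatives of the left cosets of $G_{\ell-1}$ in $G$, including the identity. Let $c_t$ represent $P_tG_{\ell-1}$. Then

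$$k_t=c_t^{-1}g_tc_{t-1}\in G_{\ell-1},\qquad k_t\cdots k_1=c_t^{-1}P_t.$$

The pair $(g_t,c_t)$ determines $c_{t-1}$, and hence $k_t$. A write-free head that starts at $I_3$ and applies $R_{\ell,t}=\sigma_\ell(k_t)$ with positive decay factors has state

$$x_{\ell,t}=s_{\ell,t}Q_{\ell,t},\qquad Q_{\ell,t}=\sigma_\ell(c_t^{-1}P_t),\quad s_{\ell,t}>0. \tag{6}$$

Together, $c_t$ and $Q_{\ell,t}$ determine $P_tG_\ell$. Inductively, $R_{\ell,t}$ is a function of $g_t,Q_{1,t},\ldots,Q_{\ell-1,t}$, and $Q_{1,t},\ldots,Q_{n,t}$ determine $P_t$. The signs of $\langle Q-Q',x_{\ell,t}\rangle$, for $Q,Q'\in\Gamma_\ell$, identify $Q_{\ell,t}$ and supply the readout. It remains to produce each rotation from the decaying lower states.

*Proof of Theorem 5.* Use $\alpha=3/4$ in Eq. (6). After each of the first $n-1$ heads, insert a layer with one comparison head for every ordered pair $Q\ne Q'$ in $\Gamma_\ell$. Give it axis $\mathbf e_3$ and angle

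$$\theta_t=\operatorname{wrap}_\pi\big(\pi(1+r_t)\big),\qquad r_t=\tfrac1{12}\langle Q-Q',x_{\ell,t}\rangle\in[-\tfrac12,\tfrac12].$$

CARACAL's convention is $\operatorname{wrap}_\pi(\pi)=\pi$. Thus $\pi/2\le|\theta_t|\le\pi$, and $\theta_t<0$ exactly when $r_t>0$.

Use value one, key $\mathbf e_1$, gain $\rho=1/4$, and $\gamma=\log(4/3)$. The exact first-order-hold coefficients are

$$F^\pm_t=\rho\int_0^1w_\pm(s)e^{-\gamma s}e^{s\theta_t[\mathbf e_3]_\times}\,ds,\qquad w_-(s)=s,\quad w_+(s)=1-s.$$

The write is $v_t=(F^-_t+F^+_t)\mathbf e_1$, with only the second term present at $t=1$. Each term has second coordinate

$$\rho\int_0^1w_\pm(s)e^{-\gamma s}\sin(s\theta_t)\,ds.$$

This has the sign of $\theta_t$. By compactness, its magnitude has a positive lower bound on $\pi/2\le|\theta_t|\le\pi$.

From the comparison head's states $y_t,y_{t-1}$, higher layers recover

$$v_t=y_t-\tfrac34e^{\pi(1+r_t)[\mathbf e_3]_\times}y_{t-1}.$$

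This expression is analytic in the states, and its second coordinate stays away from zero. The bit $\mathbf 1[r_t>0]$ therefore agrees with a function that is locally constant near the closure of the reachable arguments. These bits identify $Q_{\ell,t}$. Each required rotation is consequently a locally constant, and hence analytic, control. □

*Proof of Theorem 6.* Distinct elements of $\mathrm{SO}(3)$ are not proportional. For $Q\ne Q'$ in $\Gamma_i$, choose a linear form equal to one at $Q$ and zero at $Q'$. Multiplying over $Q'$ gives a homogeneous polynomial $\chi_{i,Q}$ of degree $D_i=|\Gamma_i|-1$. It equals one at $Q$ and zero elsewhere on $\Gamma_i$.

Let $\hat q_\ell(g,Q_1,\ldots,Q_{\ell-1})$ be a unit quaternion representing the required rotation. Define

$$q_{\ell,t}=\frac12\sum_{Q_1,\ldots,Q_{\ell-1}}\hat q_\ell(g_t,Q_1,\ldots,Q_{\ell-1})\prod_{i<\ell}\chi_{i,Q_i}(x_{i,t}).$$

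If the lower heads satisfy Eq. (6), exactly one summand is nonzero. Hence

$$M(q_{\ell,t})=\alpha_{\ell,t}R_{\ell,t},\qquad\alpha_{\ell,t}=\frac14\prod_{i<\ell}s_{i,t}^{2D_i}\in(0,\tfrac14].$$

Induction proves exact tracking. Summing $-\log\alpha_{\ell,t}$ over time gives $-\log s_{\ell,t}=O(t^\ell)$.

**Precision.** With $b$ mantissa bits, put $\eta=O(2^{-b})$. Under relative rounding, a matrix update has error at most $\eta$ times the product of its operands' norms. Evaluating a fixed polynomial that is homogeneous in each lower state has error $O(\eta)$ times the corresponding product of powers of their norms.

Set $\epsilon_0=\eta$. Suppose the computed states satisfy $\|\tilde x_{i,t}/s_{i,t}-Q_{i,t}\|_F\le\epsilon_{\ell-1}$ for all $i<\ell$ and $t\le T$, where $\eta\le\epsilon_{\ell-1}\le1/T$. By homogeneity, the computed transition is $\alpha_{\ell,t}(R_{\ell,t}+O(\epsilon_{\ell-1}))$. Since $R_{\ell,t}$ is orthogonal, the normalized error of head $\ell$ is at most

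$$\epsilon_\ell=\sqrt3\big((1+C\epsilon_{\ell-1})^T-1\big)=O(T\epsilon_{\ell-1}),$$

for a constant $C\ge1$. Thus $\epsilon_n=O(T^n\eta)$ whenever $T^n\eta$ is sufficiently small.

Taking $b=n\log_2(T+1)+O(1)$ preserves the argmax over each finite set $\Gamma_\ell$. All scales have exponents of magnitude $O(T^n)$, so $n\log_2(T+1)+O(1)$ exponent bits also suffice. □
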